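# Model selection under vertical outliers and high leverage points on an arbitrary design: critical rate and error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust model selection criteria are usually supported by a theorem for clean data and by simulations for contaminated data. We study how much contamination any criterion can withstand on a given design. The design is fixed and arbitrary, and the errors have a known positive, symmetric, log-concave density. Each response becomes an arbitrary outlier with probability $\varepsilon\in(0,1/2)$, and an adversary then replaces $m$ observations, predictors included. For a bounded number of predictors we find the exact critical value of $\varepsilon$ for uniformly consistent selection, for every sequence of designs, parameter sets and budgets $m$. An explicit voting criterion is consistent below this value. For a known design with any number $k$ of columns, we bound the minimax probability of a wrong selection above and below through the exponent of Huber's censored likelihood ratio test between the two hardest parameter values. The upper bound costs an arbitrarily small increase $\delta$ of $\varepsilon$ and a factor $\delta^{-O(k)}$, which depends on neither the sample size nor the leverages. A factor exponential in $k$ is unavoidable in general. The main tool is a covering theorem for the vectors of a subspace that have few large coordinates.

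**Mathematics Subject Classification (2020).** 62J05, 62F35, 62C20

**Keywords.** robust model selection, vertical outliers, leverage points, consistency, error exponent, least favourable pair

## 1. Introduction

The linear regression model relates a response to a vector $x_i\in\mathbb R^k$ of predictors by

$$y_i=x_i^\top\beta+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $x_i^\top$ are the rows of the design matrix $X$, and the $\xi_i$ are independent errors. Model selection asks which predictors are relevant. Mallows's $C_p$ [13] answers by least squares, so one outlier can decide its answer. Resistant alternatives were given by Ronchetti and Staudte [16] and by Kashid and Kulkarni [12]. To cope with leverage points as well, Shende and Kashid [17] proposed minimizing

$$AS_p=\frac{\|\hat y_k-\hat y_p\|^2}{\sigma^2}+C(n,p). \tag{1.2}$$

Here $\hat y_k$ and $\hat y_p$ are Schweppe-type GM fits of the full model and of a submodel with $p$ coefficients, and $C(n,p)$ is a penalty. Their consistency theorem concerns the uncontaminated model, and resistance to outliers is examined numerically. This leaves a basic question open. On a given design, how many vertical outliers and bad leverage points can any criterion tolerate, and how small can its error probability be?

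Exact answers are known for simpler problems. Huber [10] found the minimax test between the contamination neighbourhoods of two distributions, and Rieder [15] obtained a finite-sample minimax estimator of a single slope. Birgé [3], Baraud, Birgé and Sart [2] and Baraud [1] built general estimators from pairwise tests. The last two papers allow arbitrary designs. However, they pay for contamination through a multiple of the distance to the model, which can be of order $n\varepsilon+m$, so they do not locate the limit of what is possible.

D'Orsi, Novikov and Steurer [7] obtained optimal estimation rates for symmetric outliers on well-spread designs, a condition that excludes high leverage points. Diakonikolas, Gao, Kane, Pensia and Xie [6] found the minimax estimation rate when randomly placed responses take arbitrary values, for Gaussian and generalized Gaussian designs. Their estimator uses only the rows with a large projection in the direction being tested. We borrow this idea, as well as the use of pairwise tests.

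In this article the design is unrestricted. Let $F$ be the distribution function of the errors, whose density is known, positive, symmetric and log-concave. Let $\varepsilon$ be the rate of randomly placed vertical outliers and $m$ the number of adversarially replaced observations. Put

$$g_\varepsilon(t)=\big(2(1-\varepsilon)F(|t|/2)-1\big)_+,\qquad M_{\varepsilon,m}=\inf_{b,b'}\sum_{i=1}^n g_\varepsilon\big(x_i^\top(b'-b)\big)-2m, \tag{1.3}$$

where $b,b'$ range over the permitted coefficient vectors that belong to different models. For bounded $k$, uniformly consistent selection requires $M_{\varepsilon,m}\to\infty$, and it is achieved as soon as $M_{\varepsilon+\delta,m}\to\infty$ for some $\delta>0$.

For every $k$ and every known design, the minimax error probability $R_{\varepsilon,m}$ satisfies

$$\tfrac18\exp\Big(-E_{\varepsilon,m}-\sqrt{8E_{\varepsilon,m}\log(e^2/\varepsilon)}\Big)\le R_{\varepsilon,m}\le\delta^{-Kk}\exp(-E_{\varepsilon+\delta,m}) \tag{1.4}$$

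whenever $0<\varepsilon<\varepsilon+\delta<1/2$. Here $K$ is an absolute constant and $E_{\varepsilon,m}$ is an explicit two-point exponent. A direct Vapnik–Chervonenkis count would put a factor $n^{O(k)}$ in the upper bound. That factor would be fatal when the information lies in a few good leverage points, which we show to be the only source of consistency for small coefficients.

Section 2 describes the problem. Section 3 introduces the voting criterion and proves the covering theorem and the consistency property. Section 4 proves (1.4), identifies the critical rate and gives examples. Section 5 contains a discussion.

## 2. The problem

Two observations suffice to mislead (1.2). Take one predictor, no intercept, $\sigma=1$ and Huber's function $\psi_c(t)=\max\{-c,\min(t,c)\}$. Replace two observations by $(x,y)=(L,0)$. Each has leverage at most $1/2$, so their Schweppe weight $\omega$ is at least $1/\sqrt2$. They contribute $-2L\omega\psi_c(L\hat\beta/\omega)$ to the estimating equation, while the other terms stay bounded as $L\to\infty$. Hence $L\hat\beta\to0$ and all fitted values tend to zero. So $AS_p$ discards the predictor, however strong it is and however large $n$ is.

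To separate the defects of one criterion from the limits of all criteria, we use the following setting.

**Condition 2.1.** The design is deterministic. The errors are independent with a known density $f$ that is positive, symmetric and log-concave.

Normal, logistic and Laplace errors qualify. We choose the unit of $y$ so that $f(0)=1$. The function $t\mapsto\Pr(|\xi_1|>t/2)$ is then log-concave on $[0,\infty)$, with value $1$ and slope $-1$ at zero, so it is at most $e^{-t}$.

**Condition 2.2.** Each row is marked with probability $\varepsilon\in(0,1/2)$, independently of the other rows and of the errors. An adversary who sees everything replaces the marked responses by arbitrary values. The adversary then replaces at most $m$ pairs $(x_i,y_i)$, chosen freely, by arbitrary pairs.

The first step produces vertical outliers and the second can produce bad leverage points. Good leverage points are part of the design.

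Let $\Theta\subset\mathbb R^k$ be any given set of vectors with at most $s$ nonzero coordinates, where $1\le s\le k$, and put

$$d=s\log(ek/s).$$

There are at most $e^d$ possible supports. The choice $s=k$ imposes no sparsity and gives $d=k$. Each $b\in\Theta$ has a model $\alpha(b)$, usually its set of relevant predictors, although any labelling is allowed. Two vectors of $\Theta$ with different models are *rivals*. We assume that rivals exist, and the infimum in (1.3) is over all rivals.

A criterion *fails* if some action of the adversary makes it select a model other than $\alpha(\beta)$. Let $R_{\varepsilon,m}$ be the infimum, over all criteria, of the largest failure probability for $\beta\in\Theta$. The criteria in this infimum may use $m$ and the uncontaminated design. We use outer probabilities, so criteria need not be measurable. The letter $K$ denotes positive absolute constants that may change from line to line.

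For $t\ge0$ write $\gamma_\varepsilon(t)=2(1-\varepsilon)F(t/2)-1$, so that $g_\varepsilon(t)=\gamma_\varepsilon(|t|)_+$. Fix $\delta>0$ with $\varepsilon'=\varepsilon+\delta<1/2$. The function $\gamma_\varepsilon$ is 1-Lipschitz, increases from $-\varepsilon$ to $1-2\varepsilon>2\delta$, and satisfies

$$\gamma_\varepsilon(\infty)-\gamma_\varepsilon(t)\le e^{-t},\qquad\gamma_\varepsilon(t)\ge\gamma_{\varepsilon'}(t)+\delta. \tag{2.1}$$

Define $a_0,a_1$ by $\gamma_\varepsilon(a_0)=\delta/2$ and $\gamma_\varepsilon(a_1)=\delta$. Then $a_0\ge\delta/2$, $a_1-a_0\ge\delta/2$ and $a_1\le\log(1/\delta)$. Also, $g_{\varepsilon'}$ vanishes on $[-a_1,a_1]$, and

$$\gamma_\varepsilon(t)\ge g_{\varepsilon'}(t)+\delta/2\quad(t\ge a_0),\qquad\gamma_\varepsilon(t)\ge g_{\varepsilon'}(t)+\delta\quad(t\ge a_1). \tag{2.2}$$

## 3. The voting criterion ($VS$)

Two coefficient vectors are compared by letting each observation vote for the one that fits it better. An observation abstains when the two fitted values are so close that its vote could be mostly due to outliers. Let $w_{a,h}(t)=\min\{1,(|t|-a)_+/h\}$ and $w=w_{a_0,a_1-a_0}$. From the observed, contaminated data compute

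$$V(b,b')=\sum_{i=1}^n w\big(x_i^\top(b'-b)\big)\operatorname{sign}\big(|y_i-x_i^\top b'|-|y_i-x_i^\top b|\big). \tag{3.1}$$

Positive values favour $b$, and $V(b',b)=-V(b,b')$. We select the model minimizing

$$VS(\alpha)=\inf_{b\in\Theta:\ \alpha(b)=\alpha}\ \ \sup_{b'\in\Theta:\ \alpha(b')\ne\alpha}V(b',b), \tag{3.2}$$

and choose arbitrarily if there is no unique minimizer. This criterion uses neither $m$ nor the uncontaminated design.

We must control $V(\beta,b)$ for all $b$ at a cost free of $n$. We begin with an analogue, for the maximum norm, of the fact that the leverages of a design add up to its rank.

Let $\mathcal L\subset\mathbb R^n$ be a subspace of dimension $p\ge1$, let $D$ be a centred Euclidean ball in $\mathcal L$, and let $a>0$. For a set $I$ of rows put

$$C_I=\{u\in D:\ |u_j|\le a\text{ for all }j\in I\}.$$

Let $\pi_i(I,\lambda)$ be the proportion of the volume of $C_I$ on which $|u_i|>\lambda a$, and let $\pi_i(I)=\pi_i(I,1)$.

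**Proposition 3.1.** *For every set $I$ of rows:*

*(a) $\pi_i(I,\lambda)\le\pi_i(I)^\lambda$ for every $i$ and every $\lambda\ge1$;*

*(b) $\sum_{i\in I}\pi_i(I\setminus\{i\})\le p$.*

*Proof.* Part (a) is trivial if the $i$th coordinate vanishes on $\mathcal L$. Otherwise, by symmetry, $\pi_i(I,\lambda)$ is twice the proportion on which $u_i>\lambda a$. This is a log-concave function of $\lambda\ge0$, because marginals of log-concave functions are log-concave [14]. It equals $1$ at $\lambda=0$, which gives (a).

For (b), let $0<h<1$ and $\pi_i=\pi_i(I\setminus\{i\})<1$. The sets

$$S_i=\{u\in C_{I\setminus\{i\}}:\ a<|u_i|\le(1+h)a\},\qquad i\in I,$$

are disjoint from each other and from $C_I$, and they lie in $(1+h)C_I$. By (a) and the inequality $\pi^h\le1-h(1-\pi)$,

$$\frac{\operatorname{vol}S_i}{\operatorname{vol}C_I}\ge\frac{\pi_i-\pi_i^{1+h}}{1-\pi_i}\ge h\pi_i.$$

Therefore $h\sum_{i\in I}\pi_i\le(1+h)^p-1$. Let $h\to0$. □

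Write $N_a(u)=\#\{i:|u_i|>a\}$. Given $\eta$, call a row $i$ *regular* for a pair $u,v$ if $|\psi_{1/\eta}(u_i)-\psi_{1/\eta}(v_i)|\le\eta$. Call the pair *$(\eta,r)$-close* if at most $\eta r$ rows are not regular.

**Theorem 3.2 (Covering Property).** *Let $\mathcal L\subset\mathbb R^n$ be a subspace of dimension at most $p$. Let $r\ge p\ge1$, $0<\eta\le1/2$ and $0<a\le1/\eta$. Every set $B\subset\{u\in\mathcal L:N_a(u)\le r\}$ has a subset of size at most $\eta^{-Kp}$ such that each member of $B$ is $(\eta,r)$-close to a member of the subset.*

We call this subset a *net*. Its proof uses the random sampling method of Clarkson and Shor [4], and a leave-one-out step that Cohen et al. [5] applied to ordinary leverages. Packing bounds for small sets in geometric set systems [8] are related, but in general they depend on $n$.

*Proof.* It suffices to bound the size of a finite set $\mathcal P\subset B$ in which no two members are close, since a maximal such set is a net. We may assume $\mathcal L\ne\{0\}$. Take the ball $D$ to contain $\mathcal P$.

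*Step 1: many members lie in one convex body.* Let $I$ contain each row independently with probability $q=p/(2r)\le1/2$. Fix $u\in\mathcal P$ and let $T=\{i:|u_i|>a\}$. Then $u\in C_I$ exactly when $I\cap T=\emptyset$, which has probability at least $(1-q)^r\ge2^{-p}$.

Condition on this event. For $i\notin T$, the set $I\setminus\{i\}$ is independent of the event $i\in I$. Also $\pi_i(I)\le\pi_i(I\setminus\{i\})$. Proposition 3.1(b) gives

$$\mathbb E\sum_{i=1}^n\pi_i(I)\le r+\frac1q\,\mathbb E\sum_{i\in I}\pi_i(I\setminus\{i\})\le3r.$$

By Markov's inequality and averaging over $u$, some fixed $I$ satisfies

$$\sum_i\pi_i(I)\le6r,\qquad|\mathcal P\cap C_I|\ge2^{-p-1}|\mathcal P|.$$

Put $U=\{i:\pi_i(I)>1/2\}$, so that $|U|\le12r$.

*Step 2: the rows in $U$.* Haussler [9] proved that a class of $[0,1]$-valued functions of pseudo-dimension at most $p$ has $\zeta$-packing number at most $e(p+1)(2e/\zeta)^p$ in $L^1$ of any probability measure. The functions $i\mapsto(1+\eta\psi_{1/\eta}(u_i))/2$, $u\in\mathcal L$, form such a class, being a monotone transform of a linear space.

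If $U$ is not empty, use the uniform measure on $U$ and $\zeta=\eta^3/96$. This splits $\mathcal P\cap C_I$ into at most $\eta^{-Kp}$ groups, within each of which

$$\sum_{i\in U}|\psi_{1/\eta}(u_i)-\psi_{1/\eta}(v_i)|\le\eta^2r/2.$$

Thus a pair from one group has at most $\eta r/2$ irregular rows in $U$. If $U$ is empty, use a single group.

*Step 3: the other rows.* Let $\lambda=\log_2(96/\eta)$. By Proposition 3.1(a),

$$\sum_{i\notin U}\pi_i(I,\lambda)\le2^{1-\lambda}\cdot6r=\eta r/8.$$

Let $W$ be the set of $z\in C_I$ with $|z_i|>\lambda a$ for at most $\eta r/4$ rows outside $U$. By Markov's inequality, $W$ has at least half the volume of $C_I$.

Put $\theta=\eta/(2\lambda a)$. If $u+\theta W$ meets $v+\theta W$, then $|u_i-v_i|\le\eta$ for all but at most $\eta r/2$ rows outside $U$. For distinct $u,v$ in one group this would make the pair close. Hence the sets $u+\theta W$ from one group are disjoint. They lie in $(1+\theta)C_I$, so a group has at most $2(1+1/\theta)^p\le\eta^{-Kp}$ members. Multiplying the bounds of the three steps completes the proof. □

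For a net point $v$, put $\sigma_i=\operatorname{sign}v_i$ and $\underline v_i=\min(|v_i|,1/\eta)-\eta$. If row $i$ is regular for $u,v$ and $|v_i|>\eta$, then

$$\sigma_iu_i\ge\underline v_i>0,\qquad\gamma_\varepsilon(|u_i|)\le\gamma_\varepsilon(\underline v_i)+3\eta. \tag{3.3}$$

The second inequality follows from $\min(|u_i|,1/\eta)\le\underline v_i+2\eta$, from (2.1) and from $e^{-1/\eta}\le\eta$.

Let $\chi_i(t)=1$ if row $i$ is unmarked and $\xi_i\operatorname{sign}t<|t|/2$, and let $\chi_i(t)=-1$ otherwise. For $t\ne0$, this variable has mean $\gamma_\varepsilon(|t|)$. For a fixed sign of $t$, it is nondecreasing in $|t|$.

**Proposition 3.3.** *Let $\mathcal L$ have dimension at most $p$, where $p\ge1$. Let $a_0\le a<a+h\le a_1$ and $t\ge0$. With probability at least $1-e^{-t}$, every $u\in\mathcal L$ satisfies*

$$\sum_iw_{a,h}(u_i)\big[\gamma_\varepsilon(|u_i|)-\chi_i(u_i)\big]\le\frac\delta4N_a(u)+\frac K\delta\Big(p\log\frac{1+1/h}\delta+t\Big). \tag{3.4}$$

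*Proof.* Take $\eta=\delta/\{16(7+4/h)\}$, so that $\eta<a$ and $a_1\le1/\eta$. For $r\ge p$, take a net of $\{u\in\mathcal L:N_a(u)\le r\}$. If $u$ in this set is close to the net point $v$, the left side of (3.4) is at most

$$\sum_{i:|v_i|>a}w_{a,h}(v_i)\big[\gamma_\varepsilon(\underline v_i)-\chi_i(\sigma_i\underline v_i)\big]+\delta r/16. \tag{3.5}$$

Indeed, the irregular rows cost at most $4\eta r$. Replacing $w_{a,h}(u_i)$ by $w_{a,h}(v_i)$ on the regular rows affects at most $2r$ terms and costs at most $4\eta r/h$. Applying (3.3) costs at most $3\eta r$.

The sum in (3.5) has at most $r$ independent centred terms, each with range at most $2$. By Hoeffding's inequality, it exceeds $\delta r/16$ for some net point with probability at most $\eta^{-Kp}\exp(-\delta^2r/512)$.

Use $r=2^lr_0$ for $l\ge0$, where $r_0=K\delta^{-2}(p\log(1/\eta)+t)$ and $K$ is large. The exceptional probabilities add up to at most $\sum_l e^{-2^l(t+1)}\le e^{-t}$. For each $u$ take the smallest such $r$ with $r\ge N_a(u)$. The left side of (3.4) is then at most $\delta r/8\le\delta N_a(u)/4+\delta r_0/8$. □

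**Theorem 3.4 (Consistency Property).** *Assume Conditions 2.1 and 2.2, and let $\beta\in\Theta$ and $t\ge0$. With probability at least $1-e^{-t}$, for every $b\in\Theta$ and every action of the adversary,*

$$V(\beta,b)\ge\sum_ig_{\varepsilon+\delta}\big(x_i^\top(b-\beta)\big)-2m-\frac K\delta\big(d\log(1/\delta)+t\big), \tag{3.6}$$

*where the right side refers to the uncontaminated design. Consequently $VS$ fails with probability at most*

$$\delta^{-d}\exp(-\delta M_{\varepsilon+\delta,m}/K). \tag{3.7}$$

*For fixed $\delta$, it is therefore uniformly consistent whenever $M_{\varepsilon+\delta,m}/d\to\infty$.*

*Proof.* Let $u=X(b-\beta)$. Before the last $m$ replacements, the $i$th term of (3.1) is at least $w(u_i)\chi_i(u_i)$. Each replacement changes the sum by at most $2$. Hence

$$V(\beta,b)\ge\sum_iw(u_i)\chi_i(u_i)-2m.$$

One application of Proposition 3.3 is not enough, because very many rows may lie just above $a_0$ and carry almost no weight. We split the weight into layers. For $j\ge0$ put

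$$a^{(j)}=a_0+2^{-j}(a_1-a_0),\qquad h_j=a^{(j)}-a^{(j+1)}\ge2^{-j-2}\delta,\qquad w_j=w_{a^{(j+1)},h_j}.$$

Then $w=\sum_j2^{-j-1}w_j$. Write $n_j=N_{a^{(j)}}(u)$. By (2.2),

$$\sum_iw_j(u_i)\gamma_\varepsilon(|u_i|)\ge\sum_ig_{\varepsilon'}(u_i)+\frac\delta2n_j.$$

The vector $u$ lies in one of at most $e^d$ subspaces of dimension at most $s+1$. Apply Proposition 3.3 to each subspace and each $w_j$, with $t+d+j+1$ in place of $t$. With probability at least $1-e^{-t}$, for all $b$ and $j$,

$$\sum_iw_j(u_i)\chi_i(u_i)\ge\sum_ig_{\varepsilon'}(u_i)+\frac\delta2n_j-\frac\delta4n_{j+1}-\frac K\delta\big((j+1)d\log(1/\delta)+t\big).$$

Multiply by $2^{-j-1}$ and sum over $j$. The terms containing the counts $n_j\le n$ telescope to $\delta n_0/4\ge0$. This proves (3.6).

Write $M=M_{\varepsilon',m}$ and choose $t$ so that the last term of (3.6) equals $M/2$. If this $t$ is negative, (3.7) is trivial. Otherwise $V(\beta,b)\ge M/2>0$ for all rivals $b$ of $\beta$. Then $VS(\alpha(\beta))\le-M/2$, while $VS(\alpha)\ge M/2$ for every other model. This gives (3.7). □

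## 4. Performance of $VS$ and of the best possible criterion

Conditions 2.1 and 2.2 are assumed throughout this section.

### 4.1. The exponent of two rival vectors

A *score* is a bounded, odd, nondecreasing function $\phi$, with supremum norm $\|\phi\|$. For $t\ge0$, $u\in\mathbb R^n$ and scores $\phi_1,\dots,\phi_n$, define

$$\Lambda_\varepsilon(t,\phi)=(1-\varepsilon)\mathbb E\,e^{-\phi(t/2-\xi_1)}+\varepsilon e^{\|\phi\|},$$

$$J_{\varepsilon,m}(u;\phi_1,\dots,\phi_n)=-\sum_i\log\Lambda_\varepsilon(|u_i|,\phi_i)-2m\max_i\|\phi_i\|.$$

Let $E_{\varepsilon,m}(u)$ be the supremum of $J_{\varepsilon,m}$ over the scores, and put

$$E_{\varepsilon,m}=\inf\{E_{\varepsilon,m}(X(b'-b)):\ b,b'\text{ rivals}\}.$$

The supremum can be computed from Huber's least favourable pair [10]. Let $f_i^\pm(z)=f(z\mp|u_i|/2)$. If $g_\varepsilon(u_i)>0$, let $P_i$ have density

$$p_i=(1-\varepsilon)\max\{f_i^+,e^{-2c_i}f_i^-\},$$

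where $c_i>0$ makes the total mass one. Such a $c_i$ exists and is at most $\frac12\log(1/\varepsilon)$, because the mass is $1+g_\varepsilon(u_i)$ at $c_i=0$ and never exceeds $(1-\varepsilon)(1+e^{-2c_i})$. If $g_\varepsilon(u_i)=0$, take $c_i=0$ and $p_i$ proportional to $\max\{f_i^+,f_i^-\}$.

In both cases $p_i\ge(1-\varepsilon)f_i^+$, and

$$L_i(z):=\tfrac12\log\frac{p_i(z)}{p_i(-z)}=\psi_{c_i}\Big(\tfrac12\log\frac{f_i^+(z)}{f_i^-(z)}\Big).$$

This is a score, since $f$ is log-concave. For $\tau\ge0$ let $Q_i$ have density $q_i$ proportional to $p_i\exp(-\psi_\tau(L_i))$. Let $\bar Q_i$ be its reflection in the origin, and let $\nu_i(\tau)$ be the total variation distance between $Q_i$ and $\bar Q_i$.

**Proposition 4.1.** *For each $u$ there is $\tau\in[0,\frac12\log(1/\varepsilon)]$ such that $\sum_i\nu_i(\tau)\le2m$ and the scores $\psi_\tau(L_i)$ attain $E_{\varepsilon,m}(u)$. Moreover,*

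$$E_{\varepsilon,m}(u)=\sum_i\mathrm{KL}(Q_i\|P_i)\le\tfrac12\log(1/\varepsilon)\Big(\sum_ig_\varepsilon(u_i)-2m\Big)_+. \tag{4.1}$$

*Proof.* The function $\nu_i$ is continuous, equals $g_\varepsilon(u_i)$ at $0$, and vanishes for $\tau\ge c_i$. Take $\tau=0$ if $\sum_i\nu_i(0)\le2m$. Otherwise choose $\tau\le\max_ic_i$ with $\sum_i\nu_i(\tau)=2m$.

For any score $\phi$, Jensen's inequality and oddness give

$$-\log\Lambda_\varepsilon(|u_i|,\phi)\le-\log\mathbb E_{P_i}e^{-\phi}\le\mathrm{KL}(Q_i\|P_i)+\mathbb E_{Q_i}\phi\le\mathrm{KL}(Q_i\|P_i)+\|\phi\|\nu_i(\tau). \tag{4.2}$$

Summing shows that $E_{\varepsilon,m}(u)\le\sum_i\mathrm{KL}(Q_i\|P_i)$.

Now take $\phi=\psi_\tau(L_i)$. The first step of (4.2) is an equality, since $p_i-(1-\varepsilon)f_i^+$ is supported where $\phi=-\|\phi\|$. The second is an equality by the definition of $Q_i$. Finally, $q_i(z)/q_i(-z)=\exp\{2L_i(z)-2\phi(z)\}$. This ratio exceeds one where $L_i>\tau$ and equals one where $|L_i|\le\tau$. Hence $\mathbb E_{Q_i}\phi=\tau\nu_i(\tau)$.

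Since $\tau\sum_i\nu_i(\tau)=2m\tau$, these scores attain the upper bound. Their largest norm is $\tau$. Applying (4.2) to them with $P_i$ in place of $Q_i$ gives $E_{\varepsilon,m}(u)\le\tau(\sum_ig_\varepsilon(u_i)-2m)$, which proves (4.1). □

Thus the vertical outliers censor each likelihood ratio at its own level $c_i$, and the adversarial observations impose one further common level $\tau$.

### 4.2. The minimax probability of a wrong selection

**Theorem 4.2.** *For every design, every $\Theta$, every integer $m\ge0$ and all $0<\varepsilon<\varepsilon+\delta<1/2$,*

$$\tfrac18\exp\Big(-E_{\varepsilon,m}-\sqrt{8E_{\varepsilon,m}\log(e^2/\varepsilon)}\Big)\le R_{\varepsilon,m}\le\delta^{-Kd}\exp(-E_{\varepsilon+\delta,m}).$$

*Proof of the lower bound.* Fix rivals $b,b'$ and put $u=X(b'-b)$. Replace each response by $z_i=\pm\{x_i^\top(b+b')/2-y_i\}$, with the sign of $u_i$, and with either sign if $u_i=0$. An uncontaminated $z_i$ has density $f_i^+$ under $b$ and $f_i^-$ under $b'$. By drawing the marked responses independently, the adversary can give $z$ the law $P=\bigotimes_iP_i$ under $b$, and its reflection $\bar P$ under $b'$.

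Take $\tau$ from Proposition 4.1 and put $Q=\bigotimes_iQ_i$ and $\bar Q=\bigotimes_i\bar Q_i$. Couple each $Q_i$ maximally with $\bar Q_i$, independently over $i$. The number of disagreements is a sum of independent Bernoulli variables with mean at most $2m$. When such a sum has an integer mean, that mean is a median [11]. Adding further Bernoulli variables if necessary, we see that there are at most $2m$ disagreements with probability at least $1/2$.

On this event the two samples can be made identical by changing at most $m$ responses in each. So any criterion fails on at least one of them. By symmetry, we may assume that its failure event $\mathcal F$ under $b$ has $Q(\mathcal F)\ge1/4$.

Let $Z_i=\log(q_i/p_i)$, so that $|Z_i|\le2\tau\le\log(1/\varepsilon)$. The inequality $z+e^{-z}-1\ge z^2/(2+z_+)$ and the identity $\mathbb E_{Q_i}e^{-Z_i}=1$ give

$$\mathbb E_{Q_i}Z_i^2\le\log(e^2/\varepsilon)\,\mathrm{KL}(Q_i\|P_i).$$

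Hence, under $Q$, the sum $Z=\sum_iZ_i$ has mean $E=E_{\varepsilon,m}(u)$ and variance at most $E\log(e^2/\varepsilon)$. By Chebyshev's inequality, $Z\le E+\sqrt{8E\log(e^2/\varepsilon)}$ with $Q$-probability at least $7/8$. Therefore

$$P(\mathcal F)=\mathbb E_Q\big[e^{-Z}1_{\mathcal F}\big]\ge\tfrac18\exp\Big(-E-\sqrt{8E\log(e^2/\varepsilon)}\Big).$$

Optimizing over the rivals gives the lower bound.

*Proof of the upper bound.* Write $E=E_{\varepsilon',m}$. We may assume $E>0$. Put $\eta=\delta^4/512$ and $p=2s$.

*Step 1: nets.* Fix an order for each pair of rivals $b,b'$. Classify the differences $u=X(b'-b)$ by the two supports, and by the smallest $r=2^lp$, $l\ge0$, with $N_{a_1}(u)\le r$. Take a net in each class by Theorem 3.2, and assign to each pair a net point $v$ close to $u$.

A net point is itself a difference of rivals, so $E_{\varepsilon',m}(v)\ge E$. Let $S=\{i:|v_i|>a_1\}$, and note that $|S|>r/2$ when $l\ge1$. We construct scores $\tilde\phi_i$ that depend only on $v$, vanish for $i\notin S$, have norms at most $1/\delta$, and satisfy

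$$\tilde J:=-\sum_{i\in S}\log\Lambda_\varepsilon(\underline v_i,\tilde\phi_i)-2m\max_i\|\tilde\phi_i\|\ge E+\delta^3|S|/64. \tag{4.3}$$

*Step 2: a first choice of scores.* Let $\phi_i$ be the optimal scores for $(v,\varepsilon',m)$ from Proposition 4.1. They vanish outside $S$, and $\kappa_i=\|\phi_i\|\le1/\delta$. Write $\Lambda_i=\Lambda_{\varepsilon'}(|v_i|,\phi_i)$. Then $\Lambda_i\le1$, since otherwise $\phi_i=0$ would be better. Also $\Lambda_i\ge e^{-\kappa_i}$, so $\sum_i\kappa_i\ge E$.

Take $\tilde\phi_i=\phi_i$ if $|v_i|\le1/\eta$, and $\tilde\phi_i=\kappa_i\operatorname{sign}$ otherwise. For $i\in S$ put

$$G_i=e^{\kappa_i}-\mathbb E\,e^{-\phi_i(|v_i|/2-\xi_1)},\qquad\tilde G_i=e^{\kappa_i}-\mathbb E\,e^{-\tilde\phi_i(\underline v_i/2-\xi_1)}.$$

The argument of $\phi_i$ is positive with probability at least $1/2$. So $G_i\ge(e^{\kappa_i}-1)/2\ge\kappa_i/2$. Moreover,

$$G_i-\tilde G_i\le\eta(e^{\kappa_i}-e^{-\kappa_i})\le4\eta G_i.$$

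When $|v_i|\le1/\eta$, the first inequality holds because $e^{-\phi_i}$ is monotone and a shift by $\eta/2$ changes $F$ by at most $\eta$. In the other case it holds because $1-F(\underline v_i/2)\le\eta$. Consequently

$$\Lambda_i-\Lambda_\varepsilon(\underline v_i,\tilde\phi_i)=(1-\varepsilon)\tilde G_i-(1-\varepsilon')G_i\ge(\delta-4\eta)G_i\ge\delta\kappa_i/4.$$

Since $\Lambda_i\le1$, the logarithms differ by at least as much. This choice therefore has $\tilde J\ge(1+\delta/4)E$.

*Step 3: a second choice.* Take $\tilde\phi_i=(\delta/2)\operatorname{sign}$ for all $i\in S$. By (2.2), and by (3.3) with $u=v$, we have $\gamma_\varepsilon(\underline v_i)\ge g_{\varepsilon'}(v_i)+\delta/2$. Hoeffding's lemma gives

$$-\log\Lambda_\varepsilon(\underline v_i,\tilde\phi_i)\ge\frac\delta2\gamma_\varepsilon(\underline v_i)-\frac{\delta^2}8\ge\frac\delta2g_{\varepsilon'}(v_i)+\frac{\delta^2}8.$$

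Since $E>0$, (4.1) implies $\sum_ig_{\varepsilon'}(v_i)\ge2m$. So this choice has $\tilde J\ge\delta^2|S|/8$. The larger of the two values of $\tilde J$ is at least their average with weights $1-\delta/8$ and $\delta/8$. This proves (4.3).

*Step 4: the criterion.* Using the known design, let $b$ defeat $b'$ if

$$T=\sum_{i\in S}\tilde\phi_i\big(\sigma_i\{x_i^\top(b+b')/2-y_i\}\big)>0,$$

and let $b'$ defeat $b$ otherwise. Select the model of a vector that defeats all its rivals, if there is one. All such vectors have the same model.

Suppose that $b$ is true. Put $Y_i=\tilde\phi_i(\underline v_i/2-\sigma_i\xi_i)$ for an unmarked row, and $Y_i=-\|\tilde\phi_i\|$ for a marked row. By (3.3) and monotonicity, whatever the adversary does,

$$T\ge\sum_{i\in S}Y_i-2(m+\eta r)\max_i\|\tilde\phi_i\|.$$

The right side depends on the pair only through its class and net point. The $Y_i$ are independent, with $\mathbb E\,e^{-Y_i}=\Lambda_\varepsilon(\underline v_i,\tilde\phi_i)$. By Markov's inequality and (4.3), the right side is nonpositive with probability at most

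$$\exp\big(-E-\delta^3|S|/64+\delta^3r/256\big).$$

If $b'$ is true, the same argument applies to $-T$ with the errors reversed in sign. A union bound over the two cases, the classes and the net points gives

$$R_{\varepsilon,m}\le2e^{2d}\eta^{-Kp}\Big(e^p+\sum_{l\ge1}e^{-\delta^32^l/256}\Big)e^{-E}\le\delta^{-Kd}e^{-E}.\qquad\square$$

**Corollary 4.3.** *Fix $\varepsilon\in(0,1/2)$.*

*(a) For $n\ge2$, $\log(1/R_{\varepsilon,m})=E_{\varepsilon,m}+O(\sqrt{E_{\varepsilon,m}}+d\log n)$, where the implied constant depends only on $\varepsilon$.*

*(b) Along a sequence of problems, suppose that $A_n/d\to\infty$ and $E_{t,m}/A_n\to\mathcal E(t)<\infty$ for $t$ near $\varepsilon$, where $\mathcal E$ is right-continuous at $\varepsilon$. Then $A_n^{-1}\log(1/R_{\varepsilon,m})\to\mathcal E(\varepsilon)$.*

*Proof.* Since $\Lambda_{\varepsilon+\delta}\le(1+\delta/\varepsilon)\Lambda_\varepsilon$, we have $E_{\varepsilon+\delta,m}\ge E_{\varepsilon,m}-n\delta/\varepsilon$. For (a), take $\delta=\varepsilon(1/2-\varepsilon)/n$ in Theorem 4.2. For (b), let $n\to\infty$ and then $\delta\to0$. □

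### 4.3. The critical rate of contamination

**Theorem 4.4.** *Consider any sequence of designs $X_n$, parameter sets $\Theta_n$ and budgets $m_n$, with $k$ bounded. Put*

$$\varepsilon^*=\sup\{\varepsilon\in(0,1/2):\ M_{\varepsilon,m_n}\to\infty\},\qquad\sup\emptyset=0.$$

*If $0<\varepsilon<\varepsilon^*$, then $VS$ with any fixed $\delta\in(0,\varepsilon^*-\varepsilon)$ is uniformly consistent. If $\varepsilon^*<\varepsilon<1/2$, no criterion is uniformly consistent, even one that knows $m_n$ and the uncontaminated design.*

*Proof.* Since $M_{\varepsilon,m}$ is nonincreasing in $\varepsilon$, the first claim follows from (3.7). If $\varepsilon>\varepsilon^*$, then $M_{\varepsilon,m_n}$ is bounded above along a subsequence. By (4.1), so is $E_{\varepsilon,m_n}$. The lower bound of Theorem 4.2 keeps $R_{\varepsilon,m_n}$ away from zero along that subsequence. □

The votes also give an estimator that needs no parameter set. For any norm on $\mathbb R^k$, let

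$$\rho_\varepsilon(t)=\sup\Big\{\|v\|:\ \sum_ig_\varepsilon(x_i^\top v)\le2m+t\Big\}.$$

**Corollary 4.5.** *For every $\zeta>0$ there is an estimator, using neither $m$ nor the uncontaminated design, such that for all $\beta\in\mathbb R^k$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$\|\hat\beta-\beta\|\le\rho_{\varepsilon+\delta}\big(K\delta^{-1}(k\log(1/\delta)+t)\big)+\zeta.$$

*Conversely, let $0\le\rho<\rho_\varepsilon(t)/2$. For every estimator there is a $\beta$ at which the adversary forces an error above $\rho$ with probability at least $e^{-C(t+1)}$, where $C$ depends only on $\varepsilon$.*

*Proof.* Following [3], let $\hat\beta$ minimize $H(b)=\sup\{\|b'-b\|:V(b,b')\le0\}$ to within $\zeta$. By antisymmetry,

$$\|\hat\beta-\beta\|\le\max\{H(\beta),H(\hat\beta)\}\le H(\beta)+\zeta.$$

Inequality (3.6) with $\Theta=\mathbb R^k$ bounds $H(\beta)$ as required. For the converse, choose $v$ in the set defining $\rho_\varepsilon(t)$ with $\|v\|>2\rho$. Apply (4.1) and Theorem 4.2 to the rivals $0$ and $v$. □

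### 4.4. Example: good leverage points

Good leverage points were left out of the simulations in [17] on the ground that they do not affect the criterion. When a fixed fraction of the responses is contaminated, they decide whether small coefficients can be selected at all.

Let $x_i=(1,\tilde x_i^\top)^\top$, $i\ge1$, be a fixed sequence, and let $k$ and $m$ be fixed. Let $\Theta_\lambda$ consist of the vectors with a free intercept whose slopes are either zero or at least $\lambda$ in absolute value. The model of a vector is its set of nonzero slopes.

**Corollary 4.6.** *Let $0<\varepsilon<1/2$. Uniformly consistent selection on $\Theta_\lambda$ is possible for every $\lambda>0$ if and only if the sequence $\tilde x_i^\top v$ is unbounded for every $v\ne0$.*

*Proof.* If the sequence is bounded for some $v\ne0$, rescale $v$ so that $g_\varepsilon(\tilde x_i^\top v)=0$ for all $i$. For small $\lambda$, the vectors $0$ and $(0,v^\top)^\top$ are rivals. Then $R_{\varepsilon,m}\ge1/8$ for every $n$.

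Conversely, choose $A$ with $g_{\varepsilon'}(A)>0$, and fix an integer $N$. For each unit vector $v$ there are $N$ rows whose values $\tilde x_i^\top v$ are more than $2A/\lambda$ apart from one another. The same rows work for nearby unit vectors. By compactness, for large $n$ such rows occur among the first $n$ in every direction.

The slopes of two rivals differ by a vector of Euclidean norm at least $\lambda$. So, whatever the intercepts, their fitted values differ by more than $A$ on at least $N-1$ rows. Hence $M_{\varepsilon',m}\to\infty$, and Theorem 3.4 applies. □

These leverage points may be arbitrarily rare in the sequence. The proof relies on the absence of $n$ from (3.7).

### 4.5. The effect of the number of predictors

The factor exponential in $k$ cannot be removed from Theorems 3.4 and 4.2, even when only one predictor is in doubt.

**Proposition 4.7.** *Let $0<\varepsilon<\varepsilon'<1/2$. There is $c>0$ such that, for all large $k$, some design and some $\Theta$ with two nested models satisfy*

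$$M_{\varepsilon',0}\ge ck,\qquad E_{\varepsilon',0}\ge ck,\qquad R_{\varepsilon,0}\ge1/4.$$

*Proof.* Take polynomial regression of degree $k-1$ at $n=\lfloor(k-1)/(1-\varepsilon)\rfloor$ distinct points. In $\Theta$, the leading coefficient is $0$ or $L$, and the other coefficients are arbitrary nonzero numbers.

Every set of $k$ rows of $X$ is invertible. So, for large $L$, every difference $u$ of the fitted values of rivals has at least $n-k+1\ge\varepsilon k-2$ coordinates with $g_{\varepsilon'}(u_i)\ge\gamma_0:=(1-2\varepsilon')/2$. Each of these contributes at least $\gamma_0$ to the sum in (1.3). With the score $\gamma_0\operatorname{sign}$, each contributes at least $\gamma_0^2/2$ to the exponent. This proves the first two claims.

Let the adversary set the marked responses to zero. Give the first $k-1$ coefficients the prior $N(0,A^2I)$ under both models. By [11], at most $k-1$ rows are unmarked with probability at least $1/2$. On such a set of rows, the last column of $X$ is a linear combination of the others. Given this set, changing the model therefore amounts to shifting the prior mean by a fixed vector. The resulting total variation distance tends to zero as $A\to\infty$. The two average error probabilities thus add up to at least $1/2-o(1)$, which proves the last claim. □

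## 5. Discussion

Under Conditions 2.1 and 2.2, model selection on an arbitrary design is governed by its hardest pair of coefficient vectors, up to an arbitrarily small change of $\varepsilon$ and a factor exponential in $d$. A row that separates the pair by $t$ supplies $g_\varepsilon(t)$ net votes, and each adversarial observation cancels two votes. For bounded $k$, this count gives the exact critical rate, and $VS$ is consistent below it without downweighting leverage points. For a known design, Huber's censored likelihood ratios give the error exponent in the regimes of Corollary 4.3.

The results have several limits.

- The error density, including its scale, and the rate $\varepsilon$ are taken as known.
- We give no efficient algorithm for either criterion.
- Nothing is claimed at $\varepsilon=\varepsilon^*$.
- When $k$ grows, the bounds leave a gap of order $d$ in the exponent. Proposition 4.7 shows that it cannot be closed for all designs, but it may be smaller for particular ones.
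- When $\varepsilon\to0$ and $\delta$ is of order $\varepsilon$, our constants deteriorate. Thus Corollary 4.5 covers every design, but it does not reproduce the Gaussian-design rate of [6] uniformly in $\varepsilon$.
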